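# A single stop-and-go wave in an exclusion process with gradual acceleration and braking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ identical cars performing a totally asymmetric exclusion process on a ring, at a density bounded away from $0$ and $1$. The hopping rate of a car rises when the next site is empty and falls when it is occupied, on a time scale $1/\lambda$. This is a many-level version of the acceleration/braking model of Furtlehner, Lasgouttes and Samsonov. For $N^{-1/5}\le\lambda N\le(\log N)^{-10}$, we prove that every stationary state carries, with probability tending to one, a single travelling density wave. The wave is an explicit sawtooth with amplitude of order $\lambda N$, and it forms from any initial state within a time of order $(\log N)^2/\lambda$. On rings with many more than $\lambda^{-1}\log(1/\lambda)$ cars and holes, we show for small $\lambda$ that the speeds are unlikely to stay within $(\log(1/\lambda))^{-10}$ of a common non-extreme value over a space-time region of that size.

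## 1 Introduction

Identical vehicles on a circular road can break the symmetry of the road: in the absence of any obstacle, a jam appears and travels around the ring [2]. Such waves have been constructed in deterministic models, both macroscopic [3] and of car-following type [4]. In stochastic lattice models [5, 6] they are easy to simulate but hard to establish, because the slow-to-start mechanism generally destroys both the product form and the monotonicity of the exclusion process. Heuristic arguments suggest that at fixed random rates there is only a crossover [7], which becomes sharp when a relaxation rate tends to zero [8]. The closest rigorous results that we know concern partly deterministic dynamics: condensation in [9], and symmetry breaking in an open system in [10].

Furtlehner, Lasgouttes and Samsonov [1] looked for a minimal exclusion process with spontaneous jams, and introduced the ABTASEP, in which free cars accelerate and blocked cars brake. With two speed levels they observed large jams, which they attributed to finite size. They suggested that the picture might change with many levels.

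We treat a version with many levels and slow adaptation. In a range of ring sizes we determine its steady-state density profile to leading order, and find a single travelling wave. Its amplitude tends to zero, though only logarithmically at the top of the range, where it displaces of order $N/(\log N)^{10}$ cars. Fluctuations in the ordinary TASEP displace of order $\sqrt N$. We know of no earlier result of this kind for a lattice traffic model in which every hop is random.

A hydrodynamic limit would not suffice. Formally, a density perturbation $u$ obeys, in a moving frame, a Burgers equation with linear growth,
$$\partial_tu-2u\,\partial_xu=\lambda g\,u .$$
Its steady solutions include $u=0$ and sawtooth profiles with any number of teeth; see [11] for the stability theory of such equations. One must show that the microscopic noise selects a single tooth. We do this by changing one service time and following the exponential growth of its effect. This forces all geodesics of an associated last passage problem to merge quickly. The resulting picture resembles the unique global minimizer of the randomly forced Burgers equation [12], and the use of a single weight is in the spirit of the isolation lemma [13].

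Section 2 gives the model, the results and a queueing representation. In Section 3 we express the speed of a car in terms of its delay, and in Section 4 we deduce a variational formula. Section 5 proves coalescence of geodesics, and Section 6 identifies the wave. Passage time estimates and long rings are treated in the appendices.

## 2 Exclusion processes with many speed levels

### 2.1 Model definition

A ring of $L=N+M$ sites carries $N$ cars and $M$ holes, and $\rho=N/L$. A car is *free* if the next site is empty, and *blocked* otherwise. Fix $0<\mu_b<\mu_a$ and $\gamma,\delta>0$. Car $i$ has a speed $\mu_i\in[\mu_b,\mu_a]$ and hops forward at rate $\mu_i$ when it is free. The speed obeys
$$
\frac{d\mu_i}{dt}=\begin{cases}\lambda\gamma(\mu_a-\mu_i)&\text{if car $i$ is free,}\\ -\lambda\delta(\mu_i-\mu_b)&\text{if car $i$ is blocked.}\end{cases}\tag{1}
$$
This is a Feller process on a compact space, so it has stationary states.

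In the *$n$-step version*, the speeds are $\mu_b+(\mu_a-\mu_b)j/n$ with $0\le j\le n$. A free car makes the transition $j\to j+1$ at rate $\lambda\gamma(n-j)$, and a blocked car makes $j\to j-1$ at rate $\lambda\delta j$. The case $n=1$ is the ABTASEP of [1], and (1) is the limit $n\to\infty$.

In uniform flow, acceleration and braking balance at the speed
$$\mu_*=\frac{\gamma(1-\rho)\mu_a+\delta\rho\mu_b}{\gamma(1-\rho)+\delta\rho}.$$
Except in the statement of Theorem 2, we choose the time unit so that $\mu_*=1$. This amounts to dividing $\mu_a,\mu_b,\gamma,\delta$ by $\mu_*$. We then set
$$g=\delta(1-\mu_b),\qquad \varepsilon=\lambda N,\qquad t_N=(\log N)^2/\lambda .$$

### 2.2 Main results

**Theorem 1.** *Let $N\to\infty$, with $\rho$ in a compact subset of $(0,1)$ and*
$$N^{-1/5}\le\varepsilon\le(\log N)^{-10}.\tag{2}$$
*For every initial state and every $t\ge t_N$, the following holds with probability $1-O(1/N)$. There is a point $X$ such that, for all $s\in[0,1/\lambda]$ and $\ell\in[0,L]$, with $X_s=X+(1-2\rho)s$,*
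$$\#\{\text{cars in }(X_s,X_s+\ell]\text{ at time }t+s\}=\rho\ell+\frac{\lambda g}{4}\,\ell(L-\ell)+o(\varepsilon N).\tag{3}$$
*The error bounds are deterministic and uniform in the initial state. In particular, the conclusion holds in every stationary state. The same is true for the $n$-step version if $n\ge N^7$.*

Thus the density jumps up by $\lambda gL/2$ at one point, and decreases linearly around the rest of the ring. The profile determines $X$ on the ring up to $o(L)$, so $X/L$ is asymptotically uniform when the initial law is rotation invariant. No inequality between $\gamma$ and $\delta$ is needed.

The second result concerns arbitrarily long rings. Cars and holes are counted on the periodic lift of the ring to $\mathbb Z$.

**Theorem 2.** *Consider model (1) and a compact interval $I\subset(\mu_b,\mu_a)$. There is $C_0$ such that the following holds for small $\lambda$. Let $b=\lceil C_0\lambda^{-1}\log(1/\lambda)\rceil$ and $N,M>b$. In any initial state, choose $b$ consecutive cars and $b$ consecutive holes lying ahead of all of them. Consider the event that, for some $\mu\in I$, each of these cars has speed within $(\log(1/\lambda))^{-10}$ of $\mu$ whenever it stands immediately behind one of these holes. This event has probability at most $\lambda$.*

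Theorem 2 is proved in Appendix B. Everywhere else we assume (2) and take $N$ large. The constants $c,C>0$ depend only on the rates and on the compact set containing $\rho$. We put
$$\nu=N^{-9/20},\qquad \kappa=1/\lceil(\log N)^3\rceil ,$$
so that $\varepsilon\le\kappa^3$ and $\nu\le N^{-1/20}\varepsilon^2$.

### 2.3 Mapping to queues in tandem

On the lift, label the cars so that $i$ follows $i-1$, and label the holes increasingly in the driving direction. As in [1], cars are servers and holes are clients. Let $k_i(t)$ be the first hole ahead of car $i$, with $k_0(0)=0$. Up to a constant, car $i$ is at position $P_i=k_i-i$.

The *cell* $v=(i,k)$ stands for the exchange of car $i$ with hole $k$, and we call $i$ its row. Its service starts at time $U(v)$ and is completed at time $T(v)$, where
$$U(i,k)=\max\bigl(T(i-1,k),T(i,k-1)\bigr),\qquad \int_{U(v)}^{T(v)}\mu_i(t)\,dt=\omega(v).\tag{4}$$
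Here $T(i,k)=0$ for $k<k_i(0)$. The weights $\omega$ are invariant under translation by $(N,-M)$, and are otherwise independent exponential variables of mean one. A *translate* of a cell is its image under a multiple of this vector. Car $i$ is free exactly during the services in row $i$. Hence $T(v)$ depends only on the initial state and on the weights of the cells $u\le v$, in the coordinatewise order.

Paths have steps $(1,0)$ and $(0,1)$, and sums along a path omit its first cell. The *geodesic* of $v$ is the path obtained by following the maximizers in (4) backwards, with a fixed rule for ties. Its service intervals tile $[0,T(v))$. With $S=T-U$, any path from a cell $u$ with $T(u)>0$ to $v$ satisfies
$$T(v)-T(u)\ge\sum S,\quad\text{with equality along the geodesic of }v.\tag{5}$$
Let $G(u,v)$ be the maximum of $\sum\omega$ over paths from $u$ to $v$.

We use the linear coordinates
$$\tau(i,k)=\frac i\rho+\frac k{1-\rho},\qquad y(i,k)=\frac{\rho k}{1-\rho}-\frac{(1-\rho)i}{\rho}.$$
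Translation by $(N,-M)$ preserves $\tau$ and changes $y$ by $-L$. For $i,k\ge0$, put
$$A(i,k)=\tau-(\sqrt i+\sqrt k)^2=\Bigl(\sqrt{\rho k/(1-\rho)}-\sqrt{(1-\rho)i/\rho}\Bigr)^2 .$$
With $\beta=1/(4\rho(1-\rho))$, we have
$$cy^2/\tau\le A\le Cy^2/\tau,\qquad A=\frac{\beta y^2}{\tau}\bigl(1+O(|y|/\tau)\bigr).\tag{6}$$
A vector with $|y|\le c\tau$ has nonnegative coordinates.

**Lemma 3.** *There is an event $\mathcal G$ of probability $1-O(N^{-10})$ on which the following holds for all $u\le v$ with $|\tau(u)|,|\tau(v)|\le N^2$.*

*(i) $|G(u,v)-\tau(v-u)+A(v-u)|\le C\nu\,(N+\tau(v-u))$.*

*(ii) Suppose that $\kappa/2\le\lambda\tau(v-u)\le2\kappa$ and $|y(v-u)|\le N$. For every path from $u$ to $v$, and every $N$-periodic sequence $\phi_i\in[-1,1]$ with mean $\bar\phi$,*
$$\sum(1+\sqrt\kappa\,\phi_i)\,\omega(i,k)\le(1+\sqrt\kappa\,\bar\phi+C\kappa)\,\tau(v-u).$$

*Proof.* See Appendix A. ∎

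Sections 3 and 4 are deterministic consequences of $\mathcal G$.

## 3 Relaxation of the speeds

### 3.1 Coarse bounds

Put $\tau_i(t)=\tau(i,k_i(t))$, and call $H_i(t)=t-\tau_i(t)$ the *delay* of car $i$. Both are $N$-periodic in $i$, and $|\tau_i-\tau_j|\le CN$ at all times. The work done by car $i$ is
$$W_i(t)=\int_0^t\mu_i\,\mathbf 1_{\{i\text{ free}\}}\,ds .$$
Apply Lemma 3(i) within a row. Up to time $4t_N$, it shows that $|\tau_i|=o(N^2)$, that each weight is $O(\nu N)$, and that
$$W_i-(1-\rho)\tau_i\ \text{ oscillates by }O(\nu/\lambda)\text{ on time intervals of length }1/\lambda.\tag{7}$$

Let $K(\mu)=\gamma(\mu_a-\mu)+\delta(\mu-\mu_b)$ and $w(\mu)=\int_1^\mu x\,dx/K(x)$. For $w_i=w(\mu_i)$, equation (1) becomes
$$dw_i=\lambda\bigl(dW_i-f(\mu_i)\,dt\bigr),\qquad f(\mu)=\frac{\delta\mu(\mu-\mu_b)}{K(\mu)}.\tag{8}$$
Both $w$ and $f$ are smooth with positive derivative on $[\mu_b,\mu_a]$. A direct computation gives
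$$f(\mu)-(1-\rho)\mu=\frac{\mu}{K(\mu)}\bigl(\gamma(1-\rho)+\delta\rho\bigr)(\mu-1).\tag{9}$$

We also need an elementary bound. Suppose that $dx=\lambda(dB-a(t)x\,dt)$ with $c\le a\le C$, and that $B$ oscillates by at most $B_0$ on intervals of length $1/\lambda$. Variation of constants and an integration by parts give
$$|x(t)|\le e^{-c\lambda(t-t_0)}|x(t_0)|+C\lambda B_0 .\tag{10}$$

**Proposition 4.** *For all $i,j$ and all $t,t'\in[t_N/4,3t_N]$ with $|t-t'|\le1/\lambda$,*
$$|\mu_i(t)-1|\le C\varepsilon^2,\qquad |H_i(t)-H_j(t')|\le C\varepsilon N .$$

*Proof.* Suppose that the speeds differ from each other by at most $\Omega\ge\varepsilon^2$ throughout $[t,t+\Delta]$. Assume $C_1N\le\Delta\le2/\lambda$, with $C_1$ a large constant. Let $\tau^-=\min_i\tau_i(t)$, which is the least value of $\tau$ on the cells not completed at time $t$. We claim that
$$\tau_i(t+\Delta)=\tau^-+\int_t^{t+\Delta}\mu_0+O(\Omega\Delta+N^2/\Delta)\quad\text{for all }i.\tag{11}$$

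For the lower bound, take $v=(i,k_i(t+\Delta))$, and let $u$ be the cell of its geodesic in service at time $t$. Then $\tau(u)\ge\tau^-$. The geodesic is served without interruption, so
$$\omega(u)+G(u,v)\ge\int_t^{t+\Delta}\mu_0-\Omega\Delta .$$
Lemma 3(i) gives the bound.

For the upper bound, take $v=(i,k_i(t+\Delta)-1)$. Choose $u$, not completed at time $t$, with $\tau(u)=\tau^-$ and $|y(v-u)|\le L$. We may assume $\tau(v-u)\ge\mu_b\Delta$, and then $u\le v$. The cells after $u$ on any path to $v$ are served in disjoint subintervals of $[t,t+\Delta]$. Hence $G(u,v)\le\int_t^{t+\Delta}\mu_0+\Omega\Delta$. Lemma 3(i) and (6) complete the proof of (11).

Now apply (10) to $w_i-w_j$, using (7) and (8). Since $|\tau_i-\tau_j|\le CN$, we can take $\Omega=C\varepsilon$ after a time $C\log N/\lambda$.

Suppose that a bound $\Omega\in[\varepsilon^2,C\varepsilon]$ holds from some time on. Then (11) with $\Delta=N/\sqrt\Omega$ gives $|\tau_i-\tau_j|\le CN\sqrt\Omega$. After a further time $C\log N/\lambda$, (10) replaces $\Omega$ by $C\varepsilon\sqrt\Omega$. After $O(\log\log N)$ rounds, which take a time $o(t_N)$, we have
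$$|\mu_i-\mu_j|\le C\varepsilon^2,\qquad|\tau_i-\tau_j|\le C\varepsilon N .$$

Finally, use (11) with $\Delta\in[1/\lambda,2/\lambda]$ and take differences. It shows that $\tau_0-\int\mu_0$ oscillates by $O(\varepsilon N)$ on intervals of length $1/\lambda$. By (7), so does $W_0-(1-\rho)\int\mu_0$. Equations (8)–(10) then give $\mu_0=1+O(\varepsilon^2)$, and the bound on the delays follows. ∎

### 3.2 Service time as a function of the delay

For a cell $v$, put $H(v)=T(v)-\tau(v)$.

**Proposition 5.** *On $[t_N/2,2t_N]$ there is a function $m$, with $|m'|\le C\varepsilon^2$ and $|H_i-m|\le C\varepsilon N$, such that every cell served in this interval satisfies*
$$S(v)=\omega(v)\Bigl(1+\lambda g\bigl(H(v)-m(T(v))\bigr)+O(\kappa\varepsilon^2)\Bigr).\tag{12}$$

*Proof.* Let $\alpha=f'(1)/w'(1)$. Define the moving average $m_i$ by
$$m_i'=\lambda\alpha(H_i-m_i),\qquad m_i(t_N/4)=H_i(t_N/4).$$
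By (10) and Proposition 4, $|H_i-m_i|\le C\varepsilon N$ and $|m_i'|\le C\varepsilon^2$.

Since $f(1)=1-\rho$, the quantity $x=w_i+\lambda(1-\rho)(H_i-m_i)$ obeys
$$dx=\lambda\bigl(d[W_i-(1-\rho)\tau_i]-\alpha x\,dt+O(\varepsilon^4)\,dt\bigr).$$
By (7) and (10), $x=O(\nu+\varepsilon^4)$ for $t\ge t_N/2$. Using $(1-\rho)/w'(1)=g$, we obtain
$$\mu_i=1-\lambda g(H_i-m_i)+O(\nu+\varepsilon^4).\tag{13}$$

It remains to compare the $m_i$. For $0\le j<N$, put
$$e=\bigl(j,\lceil j(1-\rho)^2/\rho^2\rceil\bigr),\qquad\Delta=\tau(e)-C_2\varepsilon^2N .$$
Then $A(e)=O(1)$. If $v=(i,k_i(t))$ and $C_2$ is large, Lemma 3(i) and Proposition 4 show that $v+e$ is not completed at time $t+\Delta$. Therefore
$$H_{i+j}(t+\Delta)\ge H_i(t)-C_2\varepsilon^2N .$$
The shift $\Delta=O(N)$ does not depend on $t$, so we can integrate this inequality against the exponential kernel that defines $m_i$. For $t\ge t_N/2$, the boundary terms are $O(N^2e^{-c(\log N)^2})$. The bound on $m_{i+j}'$ then gives $m_{i+j}(t)\ge m_i(t)-C\varepsilon^2N$.

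By periodicity, all the $m_i$ agree with $m=m_0$ up to $O(\varepsilon^2N)$. During the service of $v$ we have $H_i=H(v)+O(\nu N)$, so (13) yields (12). ∎

Call a cell *central* if $|T(v)-t_N|\le t_N/4$. By Proposition 4, all cells whose $\tau$-coordinate is within $t_N/8$ of that of a central cell are served during $[t_N/2,2t_N]$. Any two of them satisfy
$$|H(u)-H(v)|\le C\varepsilon N\bigl(1+\lambda|\tau(u)-\tau(v)|\bigr).\tag{14}$$

## 4 Variational formulation

Fix $\tau_*$ within $2N$ of the $\tau$-coordinate of a central cell. For $|j|\kappa=O(\log N)$, define the *levels*
$$\mathcal L_j=\{v:\ |\tau(v)-\tau_*-j\kappa/\lambda|\le N\}.$$
We rescale by $h=H/(\varepsilon N)$ and $x=y/N$, and put $q=1+g\kappa$.

### 4.1 One step

**Lemma 6.** *There are numbers $c_j$ with the following property. Let $u\in\mathcal L_j$, $v\in\mathcal L_{j+1}$ and $d=x(v)-x(u)$. If $|d|\le\sqrt\kappa$, then*
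$$h(v)\ge q\,h(u)-(1+C\kappa)\beta d^2/\kappa+c_j-C\kappa^2 .\tag{15}$$
*If $u$ lies on the geodesic of $v$, then $|x-x(u)|\le C\sqrt\kappa$ along it between $u$ and $v$, and*
$$h(v)\le q\,h(u)-(1-C\kappa)\beta d^2/\kappa+c_j+C\kappa^2 .\tag{16}$$

*Proof.* For cells $p$ from $\mathcal L_j$ to $\mathcal L_{j+1}$, the quantity $m(T(p))/(\varepsilon N)$ equals a constant $\bar m_j$ up to $O(\kappa)$. So (12) reads
$$S(p)=\omega(p)\bigl(1+\varepsilon^2[g(h(p)-\bar m_j)+O(\kappa)]\bigr),\qquad|h(p)-\bar m_j|\le C.\tag{17}$$
Set $c_j=-g\kappa\bar m_j$ and $a=A(v-u)/(\varepsilon N)$. Lemma 3(i) gives
$$G(u,v)=\tau(v-u)-\varepsilon N(a+O(\kappa^2)).$$
If $a\le C$, it follows that $\lambda G(u,v)=\kappa+O(\kappa^2)$. In that case (6) also gives $a=(1+O(\kappa))\beta d^2/\kappa$.

Suppose first that $u$ is on the geodesic of $v$, and let $p$ be a cell between them. Then $T(p)-T(u)\le(1+C\varepsilon^2)G(u,p)$, so
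$$h(p)\le h(u)-A(p-u)/(\varepsilon N)+C\kappa .$$
By (14), $A(p-u)\le C\varepsilon N$. This gives $a\le C$ and $|x(p)-x(u)|\le C\sqrt\kappa$. Inserting $h(p)\le h(u)+C\kappa$ in (17) and summing along the geodesic gives (16).

Now suppose $|d|\le\sqrt\kappa$, so that $u\le v$ and $a\le C$. Take a path attaining $G(u,v)$. For $p$ on this path,
$$G(u,p)=G(u,v)-G(p,v)\ge\tau(p-u)-\varepsilon N(a+C\kappa^2).$$
By (5), $h(p)\ge h(u)-a-C\kappa$. Inserting this in (17) and using (5) again gives $h(v)\ge q(h(u)-a)+c_j-C\kappa^2$, which implies (15). ∎

### 4.2 Motion of geodesics

Put $Q=q^{1/\kappa}=e^g+O(\kappa)$ and $\beta_r=\beta g/(1-e^{-gr})$.

**Proposition 7.** *Fix an integer $r\ge1$. There are numbers $c_{j,r}$ such that, for $u\in\mathcal L_j$, $v\in\mathcal L_{j+r/\kappa}$ and bounded $d=x(v)-x(u)$,*
$$h(v)\ge Q^rh(u)-\beta_rd^2+c_{j,r}-O(\kappa).\tag{18}$$
*If $u$ lies on the geodesic of $v$, then $d$ is bounded and (18) is an equality up to $O(\kappa)$. Moreover $x=x(u)+O(|d|+\sqrt\kappa)$ along the geodesic between $u$ and $v$. The constants may depend on $r$ and on the bound on $d$.*

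*Proof.* Let $J=r/\kappa$. Add the inequalities of Lemma 6 for the steps $l=0,\dots,J-1$, with weights $q^{J-1-l}$. This defines $c_{j,r}$. By Cauchy–Schwarz,
$$\min_{\sum d_l=d}\ \frac\beta\kappa\sum_lq^{J-1-l}d_l^2=\frac{\beta d^2}{\kappa\sum_{l<J}q^{-l}}=(1+O(\kappa))\beta_rd^2 .$$
The minimizer has $d_l=O(\kappa)$, and is realized by cells of the intermediate levels up to $O(1/N)$. So (15) gives (18).

Along a geodesic, (16) together with $|h-\bar m_j|\le C$ and (14) gives $\sum d_l^2/\kappa=O(1)$. Hence $d$ is bounded, and the weighted sum of (16) gives the reverse of (18). Comparing that weighted sum with (18) also shows that $\sum d_l^2/\kappa=O(d^2+\kappa)$. Thus $\sum|d_l|=O(|d|+\sqrt\kappa)$, and Lemma 6 controls $x$ within each step. ∎

**Corollary 8.** *Let $v\in\mathcal L_0$, and let $u_l\in\mathcal L_{-l/\kappa}$ lie on its geodesic, with $u_0=v$ and $l=O(\log N)$. Between $u_{l+1}$ and $u_l$, the coordinate $x$ varies by at most $C(Q^{-l}+\sqrt\kappa)$.*

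*Proof.* Put $d_l=x(u_l)-x(u_{l+1})$. Apply Proposition 7 with $r=1$ twice to go from $u_{l+2}$ to $u_l$. Do this first along the geodesic, and then through the best intermediate cell. The comparison gives
$$\frac{(Qd_{l+1}-d_l)^2}{1+Q}=Qd_{l+1}^2+d_l^2-\frac{Q}{1+Q}(d_{l+1}+d_l)^2\le C\kappa .$$
Hence $d_{l+1}=d_l/Q+O(\sqrt\kappa)$. Since $|d_0|\le C$, the claim follows from the last statement of Proposition 7. ∎

## 5 Coalescence of geodesics

### 5.1 Response to a change of one weight

Consider two copies of the process that differ only in the weight of a cell $o$ and its translates. Primes refer to the second copy, and $\omega'(o)>\omega(o)$. Put $D=T'-T$ and
$$\eta=D(o)\ge(\omega'(o)-\omega(o))/\mu_a .$$
We have $D(v)=0$ unless $v$ is greater than or equal to a translate of $o$. By (5),
$$D(v)\ge D(u)+\sum(S'-S)\tag{19}$$
along a geodesic of the first copy. The reverse inequality holds along a geodesic of the second.

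In the variable $z=-\delta^{-1}\log(\mu-\mu_b)$, equation (1) reads
$$dz=\lambda\bigl(dt-F(z)\,dW\bigr),\qquad F=1/f.\tag{20}$$
At $\mu=1$ we have $d(1/\mu)/dz=g$ and $\alpha':=(1-\rho)\,dF/dz>0$.

Let $v$ be a cell other than a translate of $o$. Compare the copies at the instants when a work $\xi\in[0,\omega(v)]$ has been done on $v$. Let $D(v,\xi)$ be the difference of these instants, and let $\psi(v,\xi)$ be the difference of the values of $t-z/\lambda$. When $\xi$ is omitted, we mean the end of the service.

We have $z'-z=\lambda(D-\psi)$. So, if both speeds are $1+O(\zeta)$ with $\zeta$ small,
$$\partial_\xi D=(g+O(\zeta))\,\lambda(D-\psi),\qquad\partial_\xi\psi=\Bigl(\frac{\alpha'}{1-\rho}+O(\zeta)\Bigr)\lambda(D-\psi).\tag{21}$$
The increment of $D$ across the cell is $S'(v)-S(v)$. By (20), $\psi$ does not change between consecutive services of a car. It starts from $0$ in each row, and $\psi(o)=O(\eta)$.

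### 5.2 Two geodesics cannot both survive

Let $R=\lceil24\log N/g\rceil$. Note that $R\sqrt\kappa\to0$.

**Proposition 9.** *With probability $1-O(N^{-7})$, the event $\mathcal G$ holds and every central cell $o$ has the following property. Among the cells $v$ with $\tau(v)\ge\tau(o)+R/\lambda$, either all or none have a geodesic through a translate of $o$.*

*Proof.* Let $\mathcal E(o)$ be the event that $\mathcal G$ holds, $o$ is central, and the property fails. Fix all weights except $\omega(o)$. We show that $\mathcal E(o)$ cannot hold for two values with $\omega'(o)-\omega(o)\ge N^{-10}$. This gives $\mathbb P(\mathcal E(o))\le N^{-10}$. There are $O(N^3)$ possible cells $o$ up to translation, so the proposition follows.

Suppose that two such values exist. Take a geodesic $\pi$ of the first copy through $o$, and a geodesic $\pi'$ of the second copy that avoids all translates of $o$, both reaching $\tau(o)+R/\lambda$. Use the levels with $\tau_*=\tau(o)+2N$ and $0\le j\le J=R/\kappa-1$. Sections 3 and 4 apply to both copies, and (21) holds with $\zeta=\varepsilon^2$.

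We use the following notation.

- $\mathcal D_j$ is the supremum of $|D|$ and $|\psi|$ during the services of the cells with $\tau>\tau(o)$, up to and including $\mathcal L_j$.
- $D_j^+$ and $D_j^-$ are the maximum and minimum of $D$ on $\mathcal L_j$.
- $\psi_{j,i}$ is the value of $\psi$ at the first cell of row $i$ in $\mathcal L_j$, and $\bar\psi_j$ is its mean over the $N$ cars.
- $\Delta_j=D(\pi_j)-D(\pi_j')$, where $\pi_j$ and $\pi_j'$ are cells of $\pi$ and $\pi'$ in $\mathcal L_j$.

*Initial values.* On the cells with $\tau\le\tau(o)$, $D$ equals $\eta$ at the translates of $o$ and vanishes elsewhere. Any path from the line $\tau=\tau(o)$ to $\mathcal L_0$ has weight $O(N)$. By (19) and (21), $\mathcal D_0\le C\eta+C\varepsilon\mathcal D_0$. Hence
$$\mathcal D_0\le C\eta,\qquad\Delta_0\ge(1-C\varepsilon)\eta .$$

*One step.* Write $\mathcal D=\mathcal D_{j+1}$. Paths from $\mathcal L_j$ to $\mathcal L_{j+1}$ have weight $O(\kappa/\lambda)$. For a cell $p$ of row $i$ in this range, (19) and (21) therefore give
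$$\psi(p)=\psi_{j,i}+O(\kappa\mathcal D),\qquad D_j^--C\kappa\mathcal D\le D(p)\le D_j^++C\kappa\mathcal D.\tag{22}$$
They also give
$$S'(p)-S(p)=\lambda g\,\omega(p)\bigl(D(p)-\psi_{j,i}+O(\kappa\mathcal D)\bigr).$$

Take a geodesic of either copy, from $u\in\mathcal L_j$ to $v\in\mathcal L_{j+1}$. By Proposition 4 and (14), it has $\lambda\sum\omega=\kappa+O(\kappa^2)$. By Lemma 6, $|y(v-u)|\le N$. Applying Lemma 3(ii) with $\phi_i=\pm\psi_{j,i}/\mathcal D$, we get
$$\lambda\sum\omega(i,k)\,\psi_{j,i}=\kappa\bar\psi_j+O(\kappa^{3/2}\mathcal D).$$
So all geodesics see the same average of $\psi$.

Along a geodesic of the first copy, $D(p)\ge D(u)-C\kappa\mathcal D$. Substituting in (19) gives
$$D(v)\ge qD(u)-\kappa g\bar\psi_j-C\kappa^{3/2}\mathcal D.\tag{23}$$
In the same way, the reverse inequality holds along a geodesic of the second copy, with the sign of the error changed.

Each row has weight $(1-\rho)(\kappa/\lambda)(1+O(\kappa))$ between the two levels. Integrating the second equation of (21) and using (22), we find
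$$\kappa\alpha'(D_j^--\bar\psi_j)-C\kappa^2\mathcal D\le\bar\psi_{j+1}-\bar\psi_j\le\kappa\alpha'(D_j^+-\bar\psi_j)+C\kappa^2\mathcal D.\tag{24}$$

Put $s_j=D_j^+-D_j^-$ and $E_j=\max(D_j^+-\bar\psi_j,\ \bar\psi_j-D_j^-)$. With $e_j=C\kappa^{3/2}\mathcal D_{j+1}$, the inequalities (23) and (24) give
$$
\begin{aligned}
\Delta_{j+1}&\ge q\Delta_j-e_j, & s_{j+1}&\le qs_j+e_j,\\
E_{j+1}&\le(q-\kappa\alpha')E_j+\kappa\alpha's_j+e_j,\qquad & |\bar\psi_{j+1}|&\le|\bar\psi_j|+\kappa\alpha'E_j+e_j .
\end{aligned}\tag{25}
$$

*Control of the errors.* Let $\Gamma=\max_{j\le J}\mathcal D_j/(q^j\eta)$. Solving the last three inequalities of (25) in turn, we obtain
$$s_j,\ E_j,\ |\bar\psi_j|\le C(1+\Gamma R\sqrt\kappa)\,q^j\eta .$$
By (21), $\psi$ always moves towards $D$. Hence $|\psi|$ is bounded by $C\eta$ plus the past supremum of $|D|$. Together with (22), this gives
$$\mathcal D_j\le C\eta+C\max_{l\le j}\bigl(E_l+|\bar\psi_l|\bigr).$$
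Thus $\Gamma\le C(1+\Gamma R\sqrt\kappa)$, and so $\Gamma\le C$.

The first inequality of (25) now yields
$$\Delta_J\ge(1-o(1))\,q^J\eta\ge cN^{12}N^{-10}=cN^2 .$$
But by (14), both $T$ and $T'$ vary by $O(N)$ on $\mathcal L_J$, so $\Delta_J=O(N)$. This is a contradiction. ∎

## 6 Shape of the wave

*Proof of Theorem 1.* By the Markov property, it suffices to treat the times $t\in[t_N,t_N+1/\lambda]$. We work on the event of Proposition 9. On the geodesic of $(0,k_0(t_N))$, choose a cell $o$ with
$$\tau(o)=\tau_0(t_N)-(R+1)/\lambda+O(1).$$
This cell is central. For a given $t$, use the levels with $\tau_*=\tau_0(t)$. The geodesic of every $v\in\mathcal L_0$ then passes through a translate $o_v$ of $o$.

*The delay profile.* Fix $r$, and let $u\in\mathcal L_{-r/\kappa}$ lie on the geodesic of $v$. Write "err" for any term $O(e^{-gr})+o(1)$, where the $O$ is uniform in $r$. Corollary 8 and $R\sqrt\kappa\to0$ give
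$$|x(v)-x(u)|\le C+o(1),\qquad x(u)=x(o_v)+\text{err}.$$
Let $\|\cdot\|$ denote the distance to $(L/N)\mathbb Z$, and let $v'$ be any cell of $\mathcal L_0$. Use the equality in Proposition 7 from $u$ to $v$, and the inequality (18) from the nearest translate of $u$ to $v'$. This gives
$$h(v)+\beta g\|x(v)-x(o)\|^2-\text{err}\ \le\ Q^rh(u)+c_{-r/\kappa,r}\ \le\ h(v')+\beta g\|x(v')-x(o)\|^2+\text{err}.$$
Exchange $v$ and $v'$, and let $r\to\infty$ slowly. We find that $h+\beta g\|x-x(o)\|^2$ is constant on $\mathcal L_0$, up to $o(1)$.

The cells $(i,k_i(t)-1)$ and $(i,k_i(t))$ both lie in $\mathcal L_0$, and their completion times enclose $t$. So the same formula holds for $H_i(t)$. Moreover $k-i=y+(1-2\rho)\tau$. By Proposition 4,
$$y(i,k_i(t))-y(o)=P_i(t)-Y_t+O(\varepsilon N),\qquad Y_t=Y+(1-2\rho)t,$$
for some $Y$ independent of $i$ and $t$. With "dist" denoting distance on the ring, we obtain
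$$H_i(t)=\text{const}(t)-\beta\lambda g\operatorname{dist}(P_i,Y_t)^2+o(\varepsilon N).$$

*Counting cars.* We have $i+\rho P_i=\rho(1-\rho)\tau_i$. For $j<i$, the number of cars in $(P_i,P_j]$ is therefore
$$i-j=\rho(P_j-P_i)-\frac{\lambda g}4\bigl(\operatorname{dist}(P_j,Y_t)^2-\operatorname{dist}(P_i,Y_t)^2\bigr)+o(\varepsilon N).$$
The case $j=i-1$ shows that all gaps are $o(\varepsilon N)$. Hence the formula extends to intervals with arbitrary endpoints. Starting the interval at $Y_t+L/2$ gives (3).

*The $n$-step version.* Let $\hat\mu_i$ solve (1) along the trajectory of the $n$-step process, with the same initial speed. The difference $\mu_i-\hat\mu_i$ is damped at a rate at least $c\lambda$. It is driven by a martingale whose predictable quadratic variation grows at rate $O(\lambda/n)$. Hence $\mathbb E|\mu_i-\hat\mu_i|\le Cn^{-1/2}$.

Couple the two models so that they make the same hops for as long as possible. Until they separate, the $\hat\mu_i$ are the speeds in model (1), and separation occurs at a rate at most $\sum_i|\mu_i-\hat\mu_i|$. Its probability before time $2t_N$ is $O(Nt_Nn^{-1/2})$, which is $O(1/N)$ for $n\ge N^7$. ∎

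## 7 Conclusion and perspectives

In the range (2), gradual acceleration and braking are enough for identical cars with nearest-neighbour interactions to form exactly one travelling wave, whatever the initial state. On much longer rings, Theorem 2 shows that uniform flow at a non-extreme speed does not persist, but it does not identify what replaces it. Neither result asserts a phase transition at fixed $\lambda$, so there is no conflict with [7, 8].

Two extensions remain open. The first is fixed $\varepsilon$, where the wave should have a non-vanishing amplitude. Our argument needs relative errors small compared with $1/\log N$, because a microscopic perturbation is followed for a time of order $\log N/\lambda$. The second is the two-level ABTASEP itself. There, a small change of one service time acts through rare changes of speed level, and (21) has no pathwise analogue.

## Appendix A. Complement to Section 2.3: passage time estimates

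We use two known results on the last passage time $G$ across an $m_1\times m_2$ rectangle with independent exponential weights.

**(a)** Suppose that the weights have mean one and $m_1\le m_2$. Then $G$ has the law of the largest eigenvalue of the Laguerre unitary ensemble [14]. By [15, Theorem 2], for $1\le s\le\sqrt{m_2}$,
$$\mathbb P\bigl(|G-(\sqrt{m_1}+\sqrt{m_2})^2|\ge s\sqrt{m_2}\bigr)\le Ce^{-cs}.$$

**(b)** Suppose that the weights in row $i$ have rate $a_i+a$, with $a_i,a>0$. Then $G$ is stochastically bounded by $V_1+V_2$. Here $V_1$ is a sum over rows of independent exponentials of rates $a_i$, and $V_2$ is a sum over columns of independent exponentials of rate $a$. The two sums need not be independent. This follows from the Burke property [16, Proposition 4.1].

*Proof of Lemma 3(i).* If $\tau(v-u)\le N$, the rectangle between $u$ and $v$ has at most $N$ rows, so its weights are independent. There are polynomially many such rectangles up to translation. Outside an event of superpolynomially small probability, all weights concerned are at most $N^{1/20}$. This settles the rectangles with $m_2\le\sqrt N$. For the others, apply (a) with $s=N^{1/20}$. In both cases the error is $O(\nu N)$.

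For longer paths, cut into $O(\tau(v-u)/N)$ such pieces. The upper bound follows from the superadditivity of $(\sqrt i+\sqrt k)^2$. The lower bound follows by concatenating optimal paths between lattice points along the segment $[u,v]$. Rounding costs $O(\sqrt N)$ per piece. ∎

*Proof of Lemma 3(ii).* Both sides are affine in $\phi$, so we may take $\phi\in\{-1,1\}^N$. Fix such a $\phi$. The weights $(1+\sqrt\kappa\phi_i)\omega$ are of type (b), with $a=1-\rho$ and
$$\frac1{a_i}=\frac1\rho+\frac{\sqrt\kappa\,\phi_i}{\rho^2}+O(\kappa).$$
Let $Z_j$ be the maximum of $G-\mathbb E(V_1+V_2)$ over the rectangles inside the slab $jN\le\tau<(j+1)N$. The $Z_j$ are independent. By (b) and Cauchy–Schwarz, $\mathbb Ee^{sZ_j}\le N^Ce^{Cs^2N}$ for $0<s\le c$.

The paths in question cross $J$ consecutive slabs, with $J$ of order $\kappa/\varepsilon$. Taking $s$ to be a small multiple of $\kappa$ gives
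$$\mathbb P\Bigl(\sum Z_j>\kappa JN\Bigr)\le e^{-c\kappa^2JN}\le e^{-cN\log N}.$$
This allows a union bound over $\phi$ and over all runs of consecutive slabs.

It remains to add the means along a path. The number of rows it crosses is $\rho^2\tau-\rho y+O(1)$, with $\tau$ and $y$ evaluated at $v-u$. The sum of $\phi_i-\bar\phi$ over consecutive rows is $O(N)$. The means therefore add up to
$$(1+\sqrt\kappa\,\bar\phi)\tau+O(\kappa\tau+N+J).$$
Since $N+J=O(\kappa\tau)$, the proof is complete. ∎

## Appendix B. Complement to Section 2.2: long rings

*Proof of Theorem 2.* Put $\Lambda=\log(1/\lambda)$ and $\zeta=\Lambda^{-10}$. Constants may now depend on $I$ and $C_0$. The chosen cars and holes form a square $\mathcal B$ of cells.

At the cost of a union over $O(1/\zeta)$ values, we may assume that the speeds during all services in $\mathcal B$ are within $2\zeta$ of a fixed $\mu\in I$. Let $\rho$ now denote the value for which $\mu_*=\mu$, whatever the density of the ring. Normalize so that $\mu=1$, and define $g,\tau,y,A,H$ as before. By (a), outside an event of superpolynomially small probability,
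$$|G(u,v)-\tau(v-u)+A(v-u)|\le\lambda^{-3/5}\quad\text{for all }u\le v\text{ in }\mathcal B.\tag{26}$$

*Geodesics are almost straight.* By (20) and (26), $H$ varies by $O(\zeta b)$ along each row of $\mathcal B$. Two rows at distance at most $cb$ are joined within $\mathcal B$ by a vector with $y=O(1)$. Using (5) and chaining, we get $H(v)\ge H(u)-C\zeta b$ for all $u\le v$ in $\mathcal B$.

Along a geodesic we also have $H(v)\le H(u)-A(v-u)+C\zeta b$. Consequently, along any geodesic inside $\mathcal B$, $H$ varies by $O(\zeta b)$, and $y$ varies by at most
$$y_1=C\sqrt\zeta\,b=O(\Lambda^{-4}/\lambda).$$

Let $v_*$ be a middle cell of $\mathcal B$. Its geodesic contains a cell $o\in\mathcal B$ with $\tau(v_*-o)=b/4+O(1)$. For each such cell $o$, consider the event that the speed bound and (26) hold and that $o$ is on the geodesic of $v_*$. Fix the other weights. It suffices to show that this event cannot hold for two values with $\omega'(o)-\omega(o)\ge\lambda^5$, since $b^2\lambda^5/\zeta=o(\lambda)$.

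Suppose that it does, and use the notation of Section 5.1. Since $N,M>b$, no other translate of $o$ lies below a cell of $\mathcal B$. So within $\mathcal B$, both $D$ and $\psi$ vanish outside $\{v\ge o\}$. From now on, measure $\tau$ and $y$ from $o$.

*Upper bound.* Put $y_0=\Lambda^{-2}/\lambda$. Let $\Phi(s)$ be the supremum of $|D|e^{-y/y_0}$ during the services of the cells of $\mathcal B$ with $0<\tau\le s$. Along a row, $y$ increases by a fixed amount at each step. Hence (21) and (26) give
$$|\psi(v)|\le C\lambda y_0\,\Phi(\tau(v))\,e^{y(v)/y_0}+C\eta\,\mathbf 1_{\{v\text{ is in the row of }o\}}.\tag{27}$$

A geodesic collects a weight $O(y_1)$ in the row of $o$. If it visits a cell $\ge o$ in that row, then its endpoint has $y\ge-y_1$. Apply (19) and (21) along the geodesics of both copies. We obtain
$$\Phi(s)\le2\eta+\bigl(g+O(\zeta+\lambda y_0+y_1/y_0)\bigr)\,\lambda\max\sum\omega(p)\,\Phi(\tau(p)),$$
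where the maximum is over paths in $\mathcal B$ and the sum is restricted to $0<\tau(p)\le s$. The coefficient in parentheses is $g+O(\Lambda^{-2})$.

By (26), a path has weight at most $\lambda^{-4/5}(1+O(\lambda^{1/5}))$ in each $\tau$-interval of length $\lambda^{-4/5}$. Since $\lambda b=O(\Lambda)$, the discrete Gronwall inequality on these intervals gives
$$\Phi(s)\le C\eta\,e^{g\lambda s}\qquad\text{for }s\le\tau(v_*).$$

*Lower bound.* Follow the geodesic of the first copy from $o$ to $v_*$, and put
$$t(v)=T(v)-T(o)=\tau(v)+O(\zeta b).$$
On this geodesic $|y|\le y_1$. By (27), $|\psi|\le C\Lambda^{-2}\eta e^{g\lambda t}$ outside the row of $o$. For consecutive cells $u,v$, with $v$ outside that row, (19) and (21) give
$$D(v)\ge\bigl(1+\lambda gS(v)\bigr)D(u)-C\lambda S(v)\,\Lambda^{-2}\eta\,e^{g\lambda t(v)}.$$
The part of the geodesic in the row of $o$ costs only $O(\lambda y_1\eta)=o(\eta)$. Since $\lambda S=O(\lambda^{2/5})$, iteration yields
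$$D(v_*)-\psi(v_*)\ge(1-o(1))\,\eta\,e^{g\lambda t(v_*)}\ge c\,\lambda^5e^{gC_0\Lambda/5}.$$
The left side equals $(z'-z)/\lambda=O(\zeta/\lambda)$. As $g$ is bounded below for $\mu\in I$, we can choose $C_0$ with $gC_0\ge35$, and this gives a contradiction. ∎

## References

[1] C. Furtlehner, J.-M. Lasgouttes, M. Samsonov. One-dimensional particle processes with acceleration/braking asymmetry. arXiv:1109.1761.

[2] Y. Sugiyama et al. Traffic jams without bottlenecks. *New J. Phys.* 10 (2008), 033001.

[3] B. Seibold, M. R. Flynn, A. R. Kasimov, R. R. Rosales. Constructing set-valued fundamental diagrams from jamiton solutions in second order traffic models. arXiv:1204.5510.

[4] K. Ikeda, T. Miyaji. Rigorous construction of stop-and-go waves in the optimal velocity model via a difference-differential equation. arXiv:2605.15629.

[5] K. Nagel, M. Schreckenberg. A cellular automaton model for freeway traffic. *J. Phys. I France* 2 (1992), 2221.

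[6] R. Barlovic, L. Santen, A. Schadschneider, M. Schreckenberg. Metastable states in cellular automata for traffic flow. *Eur. Phys. J. B* 5 (1998), 793.

[7] E. Levine, G. Ziv, L. Gray, D. Mukamel. Phase transitions in traffic models. arXiv:cond-mat/0312459.

[8] O. J. O'Loan, M. R. Evans, M. E. Cates. Jamming transition in a homogeneous one-dimensional system: the bus route model. arXiv:cond-mat/9712243.

[9] S. Shneer, A. Stolyar. Discrete-time TASEP with holdback. arXiv:1905.03860.

[10] S. Grosskinsky, G. M. Schütz, R. D. Willmann. Rigorous results on spontaneous symmetry breaking in a one-dimensional driven particle system. arXiv:cond-mat/0612004.

[11] V. Duchêne, L. M. Rodrigues. Stability and instability in scalar balance laws: fronts and periodic waves. *Anal. PDE* 15 (2022).

[12] W. E, K. Khanin, A. Mazel, Ya. Sinai. Invariant measures for Burgers equation with stochastic forcing. *Ann. of Math.* 151 (2000), 877.

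[13] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7 (1987), 105.

[14] K. Johansson. Shape fluctuations and random matrices. *Comm. Math. Phys.* 209 (2000), 437.

[15] M. Ledoux, B. Rider. Small deviations for beta ensembles. arXiv:0912.5040.

[16] E. Emrah. Limit shapes for inhomogeneous corner growth models with exponential and geometric weights. arXiv:1502.06986.
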